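\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Estimating the spectrum of a density operator, state by state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Young frame measured on $N$ copies of a density operator estimates its
spectrum. Keyl and Werner proved that, for a fixed state in a fixed dimension,
error probabilities decay exponentially, with the relative entropy as the rate.
We determine, for every state on a separable Hilbert space and every $N$, how
small the errors may be before this law breaks down. The threshold is
$\sqrt{D/N}$ in Hellinger distance, where $D$ is an explicit measure of the
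near-degeneracy of the spectrum. Above it the law holds uniformly, with the
exact rate. The mean squared error is of order $D/N$ for each individual state,
up to an additive $1/N$, and no measurement gains more than a factor of order
$\ln^2(2D)$ throughout a neighbourhood of that state.
\end{abstract}

\section{Introduction}

The entropy of a quantum system, and the entanglement of a pure bipartite
state, depend only on the eigenvalues of a density operator $\rho$. To obtain
these from $N$ copies one need not learn the eigenvectors. One measures the
symmetry type of $\rho^{\otimes N}$ under permutations, which is a Young frame
$Y$, and reads the normalized row lengths $Y/N$ as the spectrum \cite{ARS,KW}.
Keyl and Werner \cite{KW} found the error exponent of this procedure: the
probability of a result near $s$ behaves like $\exp(-NI(s))$, where $I(s)$ is
the relative entropy of $s$ with respect to the true spectrum.

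In their theorem the state, its dimension $d$ and the size of the error stay
fixed as $N\to\infty$. Later work made it quantitative in terms of $d$. The
upper bound holds at finite $N$ with a prefactor $(N+1)^{O(d^2)}$
\cite{HM,CM}. O'Donnell and Wright bounded the mean of $I(Y/N)$ by $d^2/N$
\cite{OW2}, and showed that on the maximally mixed state this estimator needs
of order $d^2/\eps^2$ copies for accuracy $\eps$ \cite{OW1}. Other estimators
do better \cite{PSTW}, though not by a power of $d$ \cite{FOW}. By the
algorithm of Bakshi, Singh and Tan \cite{BST} and the lower bound of Wang
\cite{Wang}, the worst case cost of accuracy $\eps$ in total variation is of
order $d^2/\max\{(\eps\ln d)^2,(\eps\ln d)^4\}$.

These results describe the hardest states of a given dimension. They are void
for states of infinite rank, and far from the truth for many others. For a
fixed state, the limiting fluctuations of $Y$ are described by one Gaussian
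random matrix for each eigenspace \cite{ITW,HX}, so the relevant number is the
sum of the squared multiplicities. O'Donnell and Wright use this picture as a
guiding ansatz. They also point out that it cannot hold as it stands at finite
$N$, because multiplicities are discontinuous \cite[Sec.~1.1]{OW2}.

Here we give a substitute for that sum which is correct, up to universal
constants, for every state and every $N$. It fixes the range of validity of the
Keyl--Werner law, the size of the typical error and, up to a logarithmic
factor, the best accuracy attainable near the state by any measurement.

Our main tool is a determinant formula which compares the rows of $Y$ with
independent Poisson variables \cite{ITW,OC}. Its singular factors are
controlled by moving the eigenvalues slightly apart and then using a
cancellation known from the Calogero model \cite{Cal}.

\section{Statement of the Result}

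Let $\HH$ be a separable Hilbert space, and $\Sigma$ the set of spectra
$s_1\ge s_2\ge\cdots$ of density operators on $\HH$. Finite sequences are
padded with zeros. Under permutations of the factors, $\HH^{\otimes N}$ splits
into isotypic components labeled by Young frames $Y$ with $N$ boxes. Let $P_Y$
be their projections, $f_Y$ the dimension of the irreducible representation of
the permutation group, and $\chi_Y$ the Schur function. If $\rho$ has spectrum
$r$, the estimate $Y/N$ falls into $\Delta\subset\Sigma$ with probability
\[
 K_N(\Delta)=\sum_{Y/N\in\Delta}\tr(\rho^{\otimes N}P_Y)
 =\sum_{Y/N\in\Delta}f_Y\chi_Y(r).
\]

We measure errors by the Hellinger distance,
$H(u,v)^2=\sum_j(\sqrt{u_j}-\sqrt{v_j})^2$, which dominates total variation on
$\Sigma$. The set $\Delta^{+\eps}$ consists of those points of $\Sigma$ whose
closed $\eps$-ball meets $\Delta$, and $\Delta^{-\eps}$ of those whose closed
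$\eps$-ball lies in $\Delta$. For $1/2\le\alpha<1$ put
\[
 I(s)=\sum_js_j\ln\frac{s_j}{r_j},\qquad
 I_\alpha(s)=\frac{\alpha}{1-\alpha}\Bigl(1-\sum_js_j^\alpha r_j^{1-\alpha}\Bigr).
\]
Then $I_{1/2}(s)=H(s,r)^2/2$, and $I_\alpha$ increases to $I$ as $\alpha\to1$.
We write $I(\Delta)$ and $I_\alpha(\Delta)$ for the infima over $\Delta$.

To define the quantity which replaces $d^2$, let $x_j=Nr_j$ and
$S_j=\sum_{i\ge j}x_i$. We first cut off the eigenvalues which are too small to
produce rows of their own:
\[
 h=\min\{j\ge0:\ x_{j+1}^2\le S_{j+1}\},\qquad \mu=S_{h+1}.
\]
The minimum exists, since $x_{j+1}\le1$ implies the condition. An interval
$B\subset\{1,\dots,h\}$ is a \emph{cluster} if $\sqrt{x_j}$ varies by at most
$\sqrt{|B|}$ on $B$. We set
\[
 D=\mu+\max\sum_B|B|^2,
\]
where the maximum is over all partitions of $\{1,\dots,h\}$ into clusters.
Always $D\ge1$. If $\rho$ has rank $d$, then $\mu\le(d-h)\sqrt\mu$, and so
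$D\le d^2$.

\begin{theorem}
The following hold for every $\rho$ and every $N\ge1$. The constants $c,C>0$
are universal, and $C_\alpha,C_L$ depend only on their index.
\begin{enumerate}
\item[(i)] For $1/2\le\alpha<1$ and all $\Delta\subset\Sigma$,
\[
 K_N(\Delta)\le\exp\bigl(C_\alpha D-NI_\alpha(\Delta)\bigr).
\]
\item[(ii)] Let $L\ge1$, $0<\eps\le1$ and $N\eps^2\ge C_LD$. Then for all
$\Delta\subset\Sigma$,
\begin{align}
 -\tfrac1N\ln K_N(\Delta)&\ge\min\{I(\Delta^{+\eps}),L\eps^2\}-\eps^2,\label{ld1}\\
 -\tfrac1N\ln K_N(\Delta)&\le I(\Delta^{-\eps})+\eps^2
 \qquad\text{if } I(\Delta^{-\eps})<L\eps^2.\label{ld2}
\end{align}
\item[(iii)] The mean squared error satisfies
\[
 cD\le1+N\,\E H(Y/N,r)^2\le CD .
\]
If $D\ge C$, then $NH(Y/N,r)^2\ge cD$ with probability at least $c$.
\item[(iv)] For every observable on $\HH^{\otimes N}$ with values in $\Sigma$
there is a density operator $\rho'$, whose spectrum satisfies $NI(r')\le CD$,
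such that the value $\hat s$ measured on $N$ copies of $\rho'$ has
\[
 1+N\,\E H(\hat s,r')^2\ge cD/\ln^2(2D).
\]
\end{enumerate}
\end{theorem}

For a fixed state on $\mathbb C^d$, the limits $N\to\infty$, $L\to\infty$ and
$\eps\to0$, taken in this order in (ii), give the large deviation principle of
\cite{KW}. But (ii) also allows the state and the dimension to vary with $N$,
and the errors to shrink. Its hypothesis is sharp up to a constant for every
state. Indeed, for $L=2$ and $\Delta=\{s:H(s,r)\ge3\eps\}$, Eq.~\eqref{ld1}
gives $K_N(\Delta)\le e^{-N\eps^2}$, which contradicts (iii) when
$1\ll N\eps^2\ll D$. On the neighbourhood in (iv), the estimate $Y/N$ has mean
squared error $O(D/N)$ throughout; see Eq.~\eqref{near}.

The number $D$ is easily evaluated. For a fixed state of finite rank and large
$N$ it is the sum of the squared multiplicities of the non-zero eigenvalues.
For the maximally mixed state it is $\min\{N,d^2\}$. For $d$ equally spaced
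eigenvalues from $3/(2d)$ down to $1/(2d)$, and $N>4d^2$, the largest clusters
have size of order $1+d^3/N$, so $D\asymp d+d^4/N$. Accuracy $\eps$ is then
reached at
\[
 N\asymp d^2/\eps+d/\eps^2 .
\]
For $\eps=1/d$ this is $d^3$, while the optimal worst case guarantee
\cite{BST} requires $d^4/\ln^2d$. In infinite dimension, a fixed thermal state
of an oscillator has $D\asymp\ln N$, and $r_j\propto j^{-p}$ with fixed $p>1$
gives $D\asymp N^{2/(p+1)}$.

\section{Proof}

The proof in \cite{KW} bounds a character by its highest weight term times the
dimension of the representation. This charges every pair of rows. We shall pay
that price only for pairs within a cluster, and show that the other pairs
together cost no more.

Constants $c,C$ may change from line to line, and depend only on their
subscripts. We write $|y|$ for the sum of the entries of $y$, and
$a_j=\sqrt{x_j}$. The standard facts on Schur functions and the RSK
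correspondence which we use are in \cite[Ch.~7]{St}. In particular, $Y$ is
distributed as the RSK shape of a word of $N$ independent letters with law $r$.
By Greene's theorem \cite{Gr}, $Y_1+\dots+Y_k$ is the largest size of a union
of $k$ weakly increasing subsequences of that word.

\subsection{Separating the eigenvalues}\label{sep}

For $j\le h$ we have $x_j>\sqrt{S_j}$, hence $x_j>1$ and
$\sqrt{S_j}-\sqrt{S_{j+1}}>1/2$. Summation gives
\begin{equation}\label{stair}
 x_j>\max\{1,(h-j+1)/2\}\qquad(j\le h).
\end{equation}
Fix $0<\eta\le1/2$, and divide $\{1,\dots,h\}$ from left to right into
\emph{blocks}. The block starting at $i$ is the longest interval
$\{i,\dots,i+k-1\}$ with $a_i-a_{i+k-1}\le\eta\sqrt k$. By \eqref{stair},
$k\le2x_i$. If another block follows, then $a_{i+k}<a_i-\eta\sqrt k$. The sum
$G$ of the squared block sizes satisfies
\begin{equation}\label{GD}
 h\le G\le D-\mu\le4\eta^{-2}G .
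\end{equation}
Only the last inequality needs proof. Let a cluster of size $k$ meet the blocks
in $k_1,\dots,k_m$ points. Then $\eta\sum_{1<l<m}\sqrt{k_l}\le\sqrt k$, so
$\sum_l\sqrt{k_l}\le2\sqrt k/\eta$. H\"older's inequality
$k^3\le(\sum k_l^2)(\sum\sqrt{k_l})^2$ gives $k^2\le4\eta^{-2}\sum k_l^2$, and
we sum over the clusters of a partition.

On the block of size $k$ starting at $i$ put $b_{i+l}=a_i-\eta l/(2\sqrt k)$
for $0\le l<k$, and let $z_j=b_j^2$. On this block $b_j\ge0.64\,a_i$ and
$|a_j-b_j|\le\eta\sqrt k$, and $b_j-b_{j+1}\ge\eta/(2\sqrt k)$ if $j<h$. With
$x^\circ=(x_1,\dots,x_h)$ we therefore have
\begin{equation}\label{zprop}
 x_j\le3z_j,\qquad H(x^\circ,z)^2\le\eta^2G,\qquad
 W:=\sum_{j<h}(b_j-b_{j+1})^{-2}\le4\eta^{-2}G .
\end{equation}

\subsection{Comparison with Poisson variables}

In this subsection and in the Proposition below, $h\ge1$ may be any integer,
and $z_1>\dots>z_h>0$ any numbers with $x_j\le4z_j$. The quantities
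$\mu=S_{h+1}$, $x^\circ$, $b_j=\sqrt{z_j}$ and $W$ are formed from these.

Deleting the $n$ letters larger than $h$ from the word leaves a word of shape
$Z\subset Y$. Thus $H(Y,Z)^2\le n=N-|Z|$, and $\E n=\mu$. Put
$p_u(m)=e^{-u}u^m/m!$ and
\[
 \pi_y(Z)=e^{-|y|}\frac{f_Z\chi_Z(y)}{|Z|!},\qquad
 \nu_y(Z)=\pi_y(Z)\,\frac{p_\mu(N-|Z|)}{p_N(N)} .
\]
Under $\pi_y$ the size $|Z|$ is Poisson with mean $|y|$, so $\nu_y$ has total
mass $p_{|y|+\mu}(N)/p_N(N)\le1$. The law of our frame $Z$ is $\nu_{x^\circ}$.
For $q>1$ and $F\ge0$ we claim that
\begin{equation}\label{change}
 \E F(Z)\le e^{C_qH(x^\circ,z)^2}\Bigl(\sum_Z\nu_z(Z)F(Z)^q\Bigr)^{1/q}.
\end{equation}
Let $q'$ be the conjugate exponent, $u_j=x_j/z_j\in[0,4]$ and
$y_j=z_ju_j^{q'}$. Since $\chi_Z$ has non-negative coefficients,
$\chi_Z(x^\circ)\le\chi_Z(z)^{1/q}\chi_Z(y)^{1/q'}$. Hence
\[
 \nu_{x^\circ}\le\nu_z^{1/q}\nu_y^{1/q'}
 \exp\sum_jz_j\bigl(1/q+u_j^{q'}/q'-u_j\bigr).
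\]
The bracket vanishes to second order at $u_j=1$, so it is at most
$C_q(\sqrt{u_j}-1)^2$. H\"older's inequality now gives \eqref{change}.

Let $\delta_j=h-j$, $\ell=Z+\delta$ and $V(y)=\prod_{i<j}(y_i-y_j)$. The
formulas $f_Z=|Z|!\,V(\ell)/\prod\ell_j!$ and
$\chi_Z(z)=\det(z_i^{\ell_j})/V(z)$ give
\[
 \pi_z(Z)=Q\,\frac{V(\ell)}{V(z)}\prod_jp_{z_j}(\ell_j),\qquad
 Q=\frac{\det(z_i^{\ell_j})}{\prod_jz_j^{\ell_j}} .
\]
All minors of $(z_i^{\ell_j})$ are positive. The determinant of such a matrix
is at most the product of its principal minors over any partition of the
indices into intervals \cite[Ch.~1]{Pin}. In particular $Q\le1$.

The function $\sum_{i<j}[\ln(v_i-v_j)+\ln(v_i+v_j)]$ is concave on
$v_1>\dots>v_h\ge0$. Its gradient at $b$ has components
$g_i=2b_i\sum_{j\ne i}(z_i-z_j)^{-1}$. In $\sum g_i^2$ the terms with three
distinct indices cancel, because the cyclic sum of
$z_i/((z_i-z_j)(z_i-z_k))$ is zero. Therefore
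\[
 \sum_ig_i^2=4\sum_{i<j}\frac{z_i+z_j}{(z_i-z_j)^2}
 \le4\sum_{i<j}\frac1{(b_i-b_j)^2}
 \le4\sum_{i<j}\frac1{(j-i)^3}\sum_{i\le l<j}\frac1{(b_l-b_{l+1})^2}\le9W,
\]
where the middle inequality is Jensen's. Concavity gives
$V(\ell)/V(z)\le\exp(3\sqrt W H(\ell,z))$. Put $\phi(u,v)=u\ln(u/v)-u+v$ and
$\Phi=\sum_{j\le h}\phi(\ell_j,z_j)\ge H(\ell,z)^2$. Stirling's formula gives
$p_u(m)\le e^{-\phi(m,u)}/\sqrt{m+1}$, and we arrive at the basic estimate
\begin{equation}\label{basic}
 \pi_z(Z)\le Q\,\exp\bigl(3\sqrt W H(\ell,z)-\Phi\bigr)\prod_j(\ell_j+1)^{-1/2}.
\end{equation}

To sum it we use that, for every $\sigma>0$ and every $m$,
\begin{equation}\label{sum}
 \frac1{p_N(N)}\sum_{|Z|=m}e^{-H(\ell,z)^2/\sigma^2}\prod_j(\ell_j+1)^{-1/2}
 \le C^h(1+\sigma)\sqrt{h+\mu}\,\prod_{j=2}^h\Bigl(\sigma+\frac1{1+b_j}\Bigr).
\end{equation}
Indeed, each of the numbers $(l+1)^{-1/2}e^{-(\sqrt l-b_j)^2/\sigma^2}$,
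$l=0,1,\dots$, is at most $C(1+\sigma)/(1+b_j)$. Leaving out the at most two
terms with $|l-z_j|<1$, their sum is at most
$2\int e^{-(v-b_j)^2/\sigma^2}dv$. Since $\ell_1$ is determined by the other
entries, we use the maximum for $j=1$ and the sum for $j\ge2$. Finally
$1/p_N(N)\le e\sqrt N$ and $N\le4hz_1+\mu$.

\subsection{The upper bound}

\begin{proposition}
Let $\Gamma=h+\mu+H(x^\circ,z)^2+W$. Then
$\E\exp(NI_\alpha(Y/N))\le\exp(C_\alpha\Gamma)$. In particular,
$N\,\E H(Y/N,r)^2\le C\Gamma$. Both bounds also hold for $h=0$, with
$\Gamma=N$.
\end{proposition}

\begin{proof}
The case $h=0$ is trivial, because $I_\alpha$ is bounded. Let
\[
 \phi_\alpha(u,v)=\frac{\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha}}{1-\alpha}\le\phi(u,v),
\]
so that $NI_\alpha(Y/N)=\alpha\sum_j\phi_\alpha(Y_j,x_j)$. For $\kappa>0$ and
non-negative $u,v,u',v'$,
\[
 \phi_\alpha(u^2,v^2)\le(1+\kappa)\phi_\alpha(u'^2,v'^2)
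 +C_{\alpha,\kappa}\bigl[(u-u')^2+(v-v')^2\bigr].
\]
To see this, note that $\phi_\alpha(u^2,v^2)/(u-v)^2$ extends to a positive
continuous function of the direction of $(u,v)$ in the closed quadrant. If the
square bracket is at most a small enough multiple of $(u-v)^2$, the first term
on the right suffices by uniform continuity. Otherwise the second term does.

We compare $(Y_j,x_j)$ with $(\ell_j,z_j)$ for $j\le h$, and with $(0,0)$ for
$j>h$. This gives
\[
 NI_\alpha(Y/N)\le\alpha(1+\kappa)\Phi+C_{\alpha,\kappa}\bigl(n+H(Z,\ell)^2+\Gamma\bigr).
\]
Distinguishing the cases $\sqrt{\ell_j}\ge b_j/2$ and $\sqrt{\ell_j}<b_j/2$, we
find
\[
 (\sqrt{\ell_j}-\sqrt{Z_j})^2\le4(\delta_j/b_j)^2+2(\delta_j/b_j)\,|\sqrt{\ell_j}-b_j| .
\]
For $j<h$, the ratio $\delta_j/b_j$ is at most the harmonic mean, hence at most
the arithmetic mean, of the numbers $(b_l-b_{l+1})^{-1}$ with $j\le l<h$.
Hardy's inequality therefore gives $\sum(\delta_j/b_j)^2\le4W$, and so
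$H(Z,\ell)^2\le16W+4\sqrt{W\Phi}$. With $\beta=(1+\alpha)/2$ and $\kappa$
small, we obtain
\[
 NI_\alpha(Y/N)\le\beta\Phi+C_\alpha(n+\Gamma).
\]
Choose $q>1$ with $q\beta<1$, and let $\sigma^{-2}=(1-q\beta)/2$. By
\eqref{basic},
\[
 \pi_z(Z)e^{q\beta\Phi}\le e^{C_\alpha W}e^{-H(\ell,z)^2/\sigma^2}\prod_j(\ell_j+1)^{-1/2}.
\]
Now apply \eqref{change} to $F=e^{\beta\Phi+C_\alpha n}$, and use \eqref{sum}
for each value of $n$. What remains is
$\sum_np_\mu(n)e^{qC_\alpha n}=\exp(\mu(e^{qC_\alpha}-1))$. This proves the
first bound. The second follows from $\alpha=1/2$ and Jensen's inequality.
\end{proof}

For the choice of Section~\ref{sep} with $\eta=1/2$ we have $\Gamma\le18D$.
Markov's inequality gives (i). We also obtain the upper bound in (iii), and
\begin{equation}\label{fourth}
 N^2\,\E H(Y/N,r)^4\le CD^2 .
\end{equation}

\subsection{The exact rate}

To prove \eqref{ld1}, take a small $\kappa>0$ and then $M>1$ with
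$\phi(M,1)\ge2M/\kappa$. Comparing second derivatives shows that
$\phi_\alpha(u,1)\ge\alpha M^{\alpha-1}\phi(u,1)$ for $u\le M$. So we can fix
$\alpha$ with $\phi(u,1)\le(1+\kappa)\alpha\phi_\alpha(u,1)$ on $[0,M]$. By
convexity, $\alpha\phi_\alpha(u,1)\ge u/\kappa$ for $u\ge M$.

Let $s\in\Delta$ with $I_\alpha(s)\le L\eps^2$, and put
$t_j=\min\{s_j,Mr_j\}$. Then $1-|t|\le\kappa L\eps^2$, and
$s'=t/|t|\in\Sigma$ satisfies
\[
 H(s,s')\le2\sqrt{\kappa L}\,\eps,\qquad
 |t|\,I(s')\le\sum_j\phi(t_j,r_j)\le(1+\kappa)I_\alpha(s).
\]
If $\kappa$ is small in terms of $L$, then $s'\in\Delta^{+\eps}$ and
$I(s')\le I_\alpha(s)+\eps^2/2$. Hence
$I_\alpha(\Delta)\ge\min\{I(\Delta^{+\eps}),L\eps^2\}-\eps^2/2$, and (i) gives
\eqref{ld1} when $C_L\ge2C_\alpha$.

For \eqref{ld2} we need the error of $Y/N$ under another spectrum $s$. Let
$h,\mu,b$ be those of Section~\ref{sep} for $r$, with $\eta=1/2$. For
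$0<\kappa\le1/2$ apply the Proposition to $s$, with the same $h$ and with
$(1-\kappa)\sqrt{Ns_j}+\kappa b_j$ in place of $b_j$. The term $W$ grows by at
most a factor $\kappa^{-2}$. The Hellinger term is at most
$2\kappa^2(NI(s)+D)$, because $H(s,r)^2\le I(s)$. The inequality
$u\le\kappa\phi(u,v)+e^{1/\kappa}v$ bounds the tail $N\sum_{j>h}s_j$ by
$\kappa NI(s)+e^{1/\kappa}\mu$. Thus
\begin{equation}\label{near}
 N\,\E_sH(Y/N,s)^2\le C\kappa NI(s)+C_\kappa D .
\end{equation}
Let $s\in\Delta^{-\eps}$ with $I(s)\le L\eps^2$. Under $s$, the event
$Y/N\notin\Delta$ has probability at most $\theta=C\kappa L+C_\kappa/C_L$.
Choosing first $\kappa$ and then $C_L$, we arrange that $\theta\le1/(2L+2)$ and
$N\eps^2\ge2$. The two laws of the word have relative entropy $NI(s)$, so
monotonicity of relative entropy gives
$-(1-\theta)\ln K_N(\Delta)\le NI(s)+\ln2$. This implies \eqref{ld2}.

\subsection{The lower bound for each state}

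Let $h,\mu$ again be those of the Theorem, and $R=1+\E H(Y,x)^2$. We show that
$D\le CR$ by treating in turn the tail, the shift $\delta$ and the clusters.
The last claim of (iii) then follows from \eqref{fourth} and the
Paley--Zygmund inequality.

\paragraph{The tail.}
Consider the subword of the $n$ letters larger than $h$. Breaking ties at
random turns it into a uniform permutation, whose increasing subsequences are
weakly increasing in the word. By the limit shape theorem \cite{LS,VK}, row
$\lceil u\sqrt n\rceil$ of the shape of such a permutation, divided by
$\sqrt n$, converges in probability for each $u>0$, and the limit tends to $2$
as $u\to0$. Also $n$ has mean $\mu$ and variance at most $\mu$.

Hence there is a universal $0<\kappa<1/2$ such that, for $\mu\ge C$, the
largest union of $k=\lfloor\kappa\sqrt\mu\rfloor$ weakly increasing
subsequences of the subword has expected size at least $3\kappa\mu/2$. Add the
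$h$ constant subsequences formed by the other letters. Greene's theorem and
$x_{h+1}\le\sqrt\mu$ give
\[
 \E\sum_{j>h+k}Y_j\le(1-\tfrac32\kappa)\mu,\qquad \sum_{j>h+k}x_j\ge(1-\kappa)\mu .
\]
The triangle inequality yields $\E H(Y,x)^2\ge c\mu$. So in all cases
\begin{equation}\label{tail}
 \mu\le CR,\qquad \E H(Z,x^\circ)^2\le2\mu+2R\le CR .
\end{equation}
This settles the case $h=0$, and we assume $h\ge1$.

\paragraph{The shift.}
We claim that for $1\le k<h$
\begin{equation}\label{excess}
 \sum_{k<j\le h}(x_j-\E Z_j)\ \ge\ \E\sum_{i\le k<j\le h}Z_j/\ell_i .
\end{equation}
Upper bounds on such differences were obtained in \cite{OW2}, and like that
work we follow the growth of the frame under RSK. Condition on $|Z|=m\ge1$. The
law of the recording tableau is symmetric in the letter probabilities, so we
may reverse the order of the alphabet $\{1,\dots,h\}$. Inserting one of the
letters $1,\dots,k$ then causes at most $k-1$ bumps. Hence the last box lies
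below row $k$ with probability at most $\sum_{k<j\le h}x_j/|x^\circ|$.

Given $Z$, the last box is a prescribed corner $\square$ with probability
$f_{Z-\square}/f_Z$. By the hook formula, $m$ times this probability is the
product of $t/(t-1)$ over the hook lengths $t$ of the other boxes in the row
and column of $\square$. For corners below row $k$, the factors from those rows
form the same expression for the frame $(Z_{k+1},\dots,Z_h)$. Summed over these
corners they give $\sum_{j>k}Z_j$. Each row $i\le k$ contributes one more
factor, which is at least $1+1/\ell_i$ since $t\le\ell_i$. Averaging over $m$,
whose mean is $|x^\circ|$, proves \eqref{excess}.

For $t\ge0$ let class $t$ consist of the $n_t$ indices $j\le h$ with
$2^t\le x_j<2^{t+1}$. By \eqref{stair} the classes cover $\{1,\dots,h\}$, and
$n_t\le2^{t+2}$. Put $e_t=n_t2^{-t/3}$ and $A=\sum_te_t^3$. For each class with
$n_t\ge2$ take \eqref{excess} with $k$ its $\lfloor n_t/2\rfloor$-th member.
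Multiply by $n_t2^{-t}$, and add these inequalities.

Call $j$ bad if $|\sqrt{Z_j}-a_j|>a_j/2$, and let $m_t$ count the bad indices
in class $t$. Then $\sum_t2^tm_t\le4H(Z,x^\circ)^2$. If $i,j$ are in one class
and neither is bad, then $Z_j/\ell_i\ge c$, because $\delta_i\le2x_i$. The
class contains at least $n_t^2/5-n_tm_t$ such pairs with $i\le k<j$. Classes
with $n_t=1$ contribute at most $2$ to $A$. The sum of the right hand sides is
therefore at least $cA-CR$.

The sum of the left hand sides is $\sum_j\gamma_j(x_j-\E Z_j)$, where
$0\le\gamma_j\le\sum_{u\ge t}n_u2^{-u}$ for $j$ in class $t$. H\"older's
inequality and Young's convolution inequality in $\ell^3$ give
\begin{align*}
 \sum_j\gamma_j^2x_j&\le2\sum_te_t\Bigl(\sum_{u\ge t}e_u2^{-2(u-t)/3}\Bigr)^2\le CA,\\
 \sum_j\delta_j^2/x_j&\le\sum_te_t\Bigl(\sum_{u\le t}e_u2^{-(t-u)/3}\Bigr)^2\le CA .
\end{align*}
Since $x_j-Z_j\le2a_j(a_j-\sqrt{Z_j})$, the first line and \eqref{tail} bound
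the sum of the left hand sides by $C\sqrt{AR}$. Thus $A\le CR$. Moreover,
$H(\ell,x^\circ)\le H(Z,x^\circ)+H(x^\circ+\delta,x^\circ)$, so the second line
gives
\begin{equation}\label{shift}
 \E H(\ell,x^\circ)^2\le CR .
\end{equation}

\paragraph{The clusters.}
Use Section~\ref{sep} with a small $\eta$, and let $\Omega$ be the event
$H(\ell,x^\circ)^2\le\eta^2G$. Put $u_j=|\sqrt{\ell_j}-b_j|/\eta$. On $\Omega$,
Eq.~\eqref{zprop} gives $\sum u_j^2\le4G$ and $3\sqrt W H(\ell,z)\le12G$.

We bound the determinant in $Q$ by the product of its principal minors on the
blocks. Each minor is a Vandermonde determinant times a Schur polynomial. As in
\cite{KW}, the latter is at most its highest weight term times the dimension of
the representation. Weyl's dimension formula then gives
\[
 Q\le\prod_B\ \prod_{i<j\text{ in }B}\frac{(1-z_j/z_i)(\ell_i-\ell_j)}{j-i}.
\]
Consider a block of size $k$ whose largest $a_j$ is $a$, so that $k\le2a^2$. We
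have $1-z_j/z_i\le C\eta\sqrt k/a$. From
$|\ell_j-z_j|\le2a\eta u_j+\eta^2u_j^2$ we get
\[
 \ell_i-\ell_j\le C\eta a\sqrt k\,\exp\bigl((u_i^2+u_j^2)/k\bigr).
\]
Also $\prod_{i<j}(j-i)=\prod_{m=1}^{k-1}m!\ge(k/e^2)^{k(k-1)/2}$, because
$m!\ge k^me^{-k}$. The block thus contributes at most
$(C\eta)^{k(k-1)}\exp\sum_{j\in B}u_j^2$. On $\Omega$, Eq.~\eqref{basic}
becomes
\[
 \pi_z(Z)\le C^G\eta^{G-h}\,e^{-H(\ell,z)^2/\eta^2}\prod_j(\ell_j+1)^{-1/2}.
\]
Apply \eqref{sum} with $\sigma=\eta$. By \eqref{stair} and \eqref{zprop}, at
most $6/\eta^2$ indices have $b_j<1/\eta$, so the product on its right hand
side is at most $C_\eta(2\eta)^h$. Together with \eqref{change} for $q=2$ this
gives
\[
 \operatorname{Prob}(\Omega)^2\le C_\eta\sqrt{G+\mu}\,(C\eta)^G,
\]
where $C$ does not depend on $\eta$. Fix $\eta$ with $C\eta\le1/e$. If $G$
exceeds both $\mu$ and a large constant, then $\Omega$ has probability at most
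$1/2$, and \eqref{shift} gives $G\le CR$. Otherwise $G\le CR$ by \eqref{tail}.
Now \eqref{GD} gives $D\le CR$, which completes (iii).

\subsection{Arbitrary measurements}

Here we adapt Wang's method \cite{Wang}, which hides eigenvalues with matching
moments in random directions, and apply it to many groups of eigenvalues at
once.

If $y$ is split into subvectors $y',y''$, a frame with law $\pi_y$ can be
generated from independent frames $Z',Z''$ with laws $\pi_{y'},\pi_{y''}$,
without knowing $y$. One chooses $Z$ with probability
$c^Z_{Z'Z''}f_Z|Z'|!\,|Z''|!/(|Z|!\,f_{Z'}f_{Z''})$, where $c^Z_{Z'Z''}$ is
the Littlewood--Richardson coefficient. These numbers sum to one by the
dimension formula for induced representations, and the branching rule for
$\chi_Z(y',y'')$ gives the law $\pi_y$. We call this \emph{merging}.

\begin{lemma}
Let $0<X\le w$, and let $k,M\ge1$ be integers with $\beta:=2X^2/(kw)\le1/4$ and
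$k\beta^{M/2}\le1$. There is a prior on ordered vectors $y\in[w,w+X]^k$ under
which every estimate $\hat y$ made from a frame with law $\pi_y$ has
$\E H(\hat y,y)^2\ge ckX^2/(wM^2)$.
\end{lemma}

\begin{proof}
Let $\lambda_0,\lambda_1$ be the laws of $Xm/M$, where $m$ is binomial with
parameters $(M,1/2)$, conditioned to be even or odd. Their moments of order
less than $M$ agree. Let $p=\lceil k/2\rceil$. Under hypothesis $i\in\{0,1\}$,
let $y$ be the ordered form of $(w+\xi_1,\dots,w+\xi_p,w,\dots,w)$, with
independent $\xi_j$ of law $\lambda_i$. Vectors from different hypotheses
differ by at least $X/M$ in each of their first $p$ entries. Their squared
Hellinger distance is thus at least $pX^2/(8wM^2)$.

Let $\pi^\xi$ be the law $\pi_{(w+\xi,w,\dots,w)}$ with $l=k-p+1\ge k/2$
entries. For Haar measure on $U(l)$ we have
$\int\chi_Z(AUBU^*)\,dU=\chi_Z(A)\chi_Z(B)/\chi_Z(\mathbf 1)$. Together with
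$\sum_Zf_Z\chi_Z(A)/|Z|!=e^{\tr A}$ this gives
\[
 \sum_Z\frac{\pi^\xi(Z)\pi^{\xi'}(Z)}{\pi^0(Z)}
 =\int e^{\xi\xi'|U_{11}|^2/w}\,dU
 =\sum_{m\ge0}\frac{(\xi\xi'/w)^m}{l(l+1)\cdots(l+m-1)} .
\]
Integrate both variables against $\lambda_0-\lambda_1$. The result is at most
$\sum_{m\ge M}\beta^m\le4\beta^M/3$. By Cauchy--Schwarz, the two averages of
$\pi^\xi$ have total variation distance at most $\beta^{M/2}/\sqrt3$.

Change the laws of $\xi_1,\dots,\xi_p$ one at a time. By merging, the laws of
the frame under the two hypotheses have distance at most
$p\beta^{M/2}/\sqrt3\le1/\sqrt3$. With equal prior weights, any test between
them errs with probability at least $c$. Applying this to the test which picks
the hypothesis nearest to $\hat y$ proves the Lemma.
\end{proof}

We now form groups of indices, each with a size $k$ and a level $u$. Every
block for $\eta=1/2$ is a group, whose level is its largest $x_j$. The
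non-empty sets $\{j>h:2^t\le x_j<2^{t+1}\}$, $t\in\mathbb Z$, are groups of
level $2^{t-1}$. Of the latter we keep a finite initial sequence with mass
$\sum x_j\ge\mu/2$. The tail levels are at most $\sqrt\mu/2$, so the tail
groups with $k<u/8$ have mass at most $\sum u^2/2\le\mu/6$. Blocks have
$k\le2u$. Together with \eqref{GD} this shows that
\begin{equation}\label{groups}
 \sum_{\text{groups}}k\min\{k,u\}\ge c(G+\mu)\ge cD .
\end{equation}

Give each group the window $[u-\sqrt{u\min\{k,u\}}/100,\;u]$. The windows are
disjoint and in decreasing order. Let $x'$ be any ordered vector whose entries
lie in the windows of their groups and vanish outside the groups. On the
groups, $x_j/5\le x'_j\le12x_j$, so $N/10\le|x'|\le12N$. Also
$H(x',x)^2\le G+\mu$. Hence $r'=x'/|x'|$ satisfies $r'\le120\,r$ and
$NH(r',r)^2\le CD$, and therefore $NI(r')\le CD$.

Put $y=20x'$. On each group the Lemma applies with
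$X=\sqrt{u\min\{k,u\}}/5$, $w=20u-X$ and $M=\lceil\log_2(4D)\rceil$. Indeed
$\beta\le1/4$, which suffices if $k\le D$. If $k>D$, the group is in the tail
and $ku\le D$, so $k\beta\le u\le1$. Take independent priors on the groups, and
give the observer an independent frame for each group. By merging, this can
only help. The loss is additive over the groups, so by \eqref{groups} every
estimate made from a frame with law $\pi_y$ has
\begin{equation}\label{bayes}
 \E H(\hat y,y)^2\ge cD/M^2 .
\end{equation}

Finally, let an observable have mean squared error at most $\theta$ on all
states with these spectra $r'$. Fix a subspace of $\HH$ whose dimension is the
total size of the groups. Given a frame $Z$ with law $\pi_y$ and size $m$,
prepare $P_Z/\tr P_Z$ on the $m$-th tensor power of this subspace.
Conditionally on $m$, the resulting state is $\int(U\rho'U^*)^{\otimes m}dU$,
where $\rho'$ has spectrum $r'$. If $m\ge N$, measure the observable on $N$
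factors and put $\hat y=m\hat s$. Otherwise put $\hat y=0$. As $m$ is Poisson
with mean $|y|\in[2N,240N]$, Chebyshev's inequality gives
\[
 \E H(\hat y,y)^2\le2|y|\theta+2\,\E(\sqrt m-\sqrt{|y|})^2
 +|y|\operatorname{Prob}(m<N)\le C(1+N\theta).
\]
Comparison with \eqref{bayes} proves (iv), and with it the Theorem.

\section{Discussion}

Keyl and Werner asked in what sense their estimate might be optimal. Part (iv)
gives one answer: at every state and every $N$ it is locally minimax in
Hellinger distance up to a factor of order $\ln^2(2D)$ and an additive $1/N$.
Some loss is unavoidable. For $N=d^2$ the maximally mixed state has $D=N$,
while the error of the algorithm in \cite{BST} tends to zero with growing $d$.
We have not determined the exact logarithmic gain available at each state.

The restriction $\alpha<1$ in (i) is necessary. For the maximally mixed state
with $d\gg N$ one has $D=N$, but $I(Y/N)\ge\ln(d/N)$ for every outcome. We have
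not optimized the constants, and for flat spectra the mean bound of \cite{OW2}
is numerically better. It also remains to find the exact error exponent in the
transition range $N\eps^2\asymp D$, where the repulsion between rows competes
with the relative entropy.

\begin{thebibliography}{99}
\bibitem{ARS} R. Alicki, S. Rudnicki and S. Sadowski, J. Math. Phys. \textbf{29}, 1158 (1988).
\bibitem{KW} M. Keyl and R. F. Werner, Phys. Rev. A \textbf{64}, 052311 (2001).
\bibitem{HM} M. Hayashi and K. Matsumoto, Phys. Rev. A \textbf{66}, 022311 (2002).
\bibitem{CM} M. Christandl and G. Mitchison, Commun. Math. Phys. \textbf{261}, 789 (2006).
\bibitem{OW2} R. O'Donnell and J. Wright, \emph{Efficient quantum tomography II}, STOC 2017; arXiv:1612.00034.
\bibitem{OW1} R. O'Donnell and J. Wright, \emph{Quantum spectrum testing}, STOC 2015; arXiv:1501.05028.
\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang and J. Wright, \emph{The Keyl-Werner algorithm is not optimal for spectrum estimation}, arXiv:2607.27117.
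\bibitem{FOW} M. Fanizza, R. O'Donnell and C. Wadhwa, \emph{Spectrum estimation is almost as hard as tomography}, arXiv:2607.29680.
\bibitem{BST} A. Bakshi, A. V. Singh and X. Tan, \emph{Optimal spectrum estimation}, arXiv:2609.30171.
\bibitem{Wang} Q. Wang, \emph{A unified complexity framework for quantum property testing}, arXiv:2608.02600.
\bibitem{ITW} A. R. Its, C. A. Tracy and H. Widom, \emph{Random words, Toeplitz determinants and integrable systems I}, in Random Matrix Models and Their Applications (Cambridge, 2001).
\bibitem{HX} C. Houdr\'e and H. Xu, \emph{On the limiting shape of Young diagrams associated with inhomogeneous random words}, in High Dimensional Probability VI (Birkh\"auser, 2013).
\bibitem{OC} N. O'Connell, J. Phys. A \textbf{36}, 3049 (2003).
\bibitem{Cal} F. Calogero, J. Math. Phys. \textbf{12}, 419 (1971).
\bibitem{St} R. P. Stanley, \emph{Enumerative Combinatorics}, Vol.~2 (Cambridge, 1999).
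\bibitem{Gr} C. Greene, Adv. Math. \textbf{14}, 254 (1974).
\bibitem{Pin} A. Pinkus, \emph{Totally Positive Matrices} (Cambridge, 2010).
\bibitem{LS} B. F. Logan and L. A. Shepp, Adv. Math. \textbf{26}, 206 (1977).
\bibitem{VK} A. M. Vershik and S. V. Kerov, Soviet Math. Dokl. \textbf{18}, 527 (1977).
\end{thebibliography}

\end{document}
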